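# An Eight-Point Condition for the Symmetric TSP that Captures Constraint Optimization of Logarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each four-point condition on the distance matrix is known to leave the symmetric travelling salesman problem (TSP) either polynomially solvable or NP-hard, and it has been proposed to extend this classification to conditions on more points. We consider the $2k$-point analogue of the Demidenko condition. For every fixed $k\ge4$, and with distances written in binary, we prove that the resulting TSP is polynomial-time equivalent to binary constraint optimization on graphs of logarithmic treewidth. It is therefore not polynomially solvable unless FPT = W[1], and not NP-hard unless all of NP can be solved in quasi-polynomial time. If neither collapse occurs, the two-way classification fails already at eight points. We also prove, without any complexity assumption, that the smallest exact linear program for this special case has $n^{\Theta(\log n)}$ inequalities.

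## 1 Introduction.

An instance of the symmetric travelling salesman problem (TSP) consists of cities $1,\dots,n$ and distances $c(i,j)=c(j,i)$. The task is to find a shortest *tour*, that is, a shortest cycle through all the cities. The problem is NP-hard, and a long line of research asks which restrictions on the distance matrix make it easy; see the survey [4].

The best known restrictions are *four-point conditions*. Such a condition compares two ways of pairing up four cities $p_1<p_2<p_3<p_4$, and it has to hold for every choice of these cities. An example is the Demidenko condition
$$c(p_1,p_2)+c(p_3,p_4)\le c(p_1,p_3)+c(p_2,p_4),$$
under which the TSP can be solved in $O(n^2)$ time [7].

Deineko, Klinz and Woeginger [6] undertook a classification of all four-point conditions and completed it with Tiskin [5]. Every case turned out to be polynomially solvable or NP-hard. The conclusions of [6] relate four-point conditions to 2-opt moves. They propose to continue with the six-point conditions that come from 3-opt moves, with computer support for the large number of cases.

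This raises a question about the whole programme: is every condition that compares two pairings of $2k$ cities polynomially solvable or NP-hard? Under standard complexity assumptions, the answer is no. Call a symmetric matrix a *$D_k$-matrix* if
$$\sum_{i=1}^{k}c(p_{2i-1},p_{2i})\ \le\ \sum_{i=1}^{k}c(p_i,p_{i+k})\qquad\text{for all }p_1<p_2<\dots<p_{2k}.\tag{1}$$
The TSP on these matrices is the *$D_k$-TSP*. For $k=2$, inequality (1) is the Demidenko condition. For $k=4$ it is the sum of two Demidenko inequalities, one on $p_1,p_2,p_5,p_6$ and one on $p_3,p_4,p_7,p_8$.

For every $k\ge4$ we determine the complexity of the $D_k$-TSP up to polynomial-time equivalence. The problem has a quasi-polynomial algorithm, and it has no polynomial one unless FPT = W[1].

Few natural problems are known to lie in this range; computing the VC dimension is a classical example [16]. For the TSP, the closest result we know is Kisfaludi-Bak's quasi-polynomial algorithm for well-spaced points in the hyperbolic plane [13]. That paper gives no superpolynomial lower bound for constant spacing. We know of no earlier ordered condition on the distance matrix that has been shown to give intermediate complexity.

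Several ingredients come from earlier work. Our algorithm combines tour improvement with two theorems on circular drawings, due to An, Oh and Xue [2] and to Hickingbotham, Illingworth, Mohar and Wood [10]. Both papers also construct sparse examples of large treewidth, and the layered geometry of our reduction is of that kind. Logarithmic width combined with large domains is the source of hardness for hyperbolic intersection graphs in [12]. We pass a value through a cluster of cities by means of a zero-cost cycle, a device of Noon and Bean [15]. The connection between tree decompositions and stacks appears, for instance, in [1].

**Outline of the paper.** Section 2 states the results. Section 3 describes an exponential neighborhood that contains an optimal tour of every $D_k$-matrix. Section 4 constructs $D_k$-matrices with a prescribed set of optimal tours, and Section 5 uses them to simulate constraint problems. Section 6 derives the consequences for algorithms and linear programs.

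**Notations.** The integer $k\ge2$ is fixed, and constants in asymptotic notation may depend on it. A $D_k$-matrix is *strict* if all inequalities (1) are strict. Replacing $c(u,v)$ by $c(u,v)+\pi(u)+\pi(v)$, for any function $\pi$, changes both sides of (1) equally. The condition is also preserved by passing to a subset of the cities and by reversing their order.

The *span* of an edge $e=(u,v)$ with $u<v$ is $|e|=v-u$. This edge *covers* the edges with both ends in $[u,v]$. A city $p$ is *inside* $e$ if $u<p<v$. Two edges *cross* if they have the form $(p_1,p_3)$, $(p_2,p_4)$ with $p_1<p_2<p_3<p_4$. In algorithmic statements, distances and costs are integers written in binary.

## 2 The $2k$-point Demidenko conditions: results.

A *constraint problem* consists of a graph $G$, a domain $[N]=\{1,\dots,N\}$, and an explicit table $f_{uv}:[N]^2\to\mathbb Z_{\ge0}$ for each edge $uv$. The vertices of $G$ are called *variables*. We seek an assignment $\varphi:V(G)\to[N]$ that minimizes $\sum_{uv}f_{uv}(\varphi(u),\varphi(v))$.

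In the problem LW-CSP (logarithmic width), the input also contains a tree decomposition of $G$ of width at most $\log_2m$, where $m$ is the input size. By padding, any bound $O(\log m)$ gives an equivalent problem. The usual dynamic program over a decomposition of width $w$ takes $N^{O(w)}m^{O(1)}$ time.

**Theorem 2.1.** *For every fixed $k\ge4$, the $D_k$-TSP and LW-CSP are polynomial-time equivalent: an instance of either problem can be transformed into an instance of the other, and an optimal solution can be translated back, in polynomial time. The reduction from the $D_k$-TSP to LW-CSP holds for all $k\ge2$.*

**Corollary 2.1.** *Let $k\ge4$ be fixed.*

*(a) The $D_k$-TSP can be solved with $n^{O(\log n)}$ arithmetic operations. If it is NP-hard, then every problem in NP can be solved in time $m^{O(\log m)}$ on inputs of size $m$.*

*(b) If the $D_k$-TSP is polynomially solvable, then FPT = W[1]. Moreover, satisfiability of CNF formulas with $v$ variables and length $m$ can then be decided in time $2^{O(\sqrt v)}m^{O(1)}$.*

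We do not rely on the Exponential Time Hypothesis, since a recent preprint [17] announces a refutation of it, even for counting.

The next result needs no hypothesis. An *exact linear program* for $n$ cities is a polyhedron together with a linear map into the space of edge vectors. Its image $\mathcal Q$ must have the property that $\min\{c\cdot x:x\in\mathcal Q\}$ equals the optimal tour length for every real $n\times n$ $D_k$-matrix $c$. Its *size* is the number of inequalities defining the polyhedron. The definition covers relaxations of the TSP as well as convex hulls of neighborhoods.

**Theorem 2.2.** *For every fixed $k\ge4$, the smallest exact linear program for the $D_k$-TSP on $n$ cities has size $n^{\Theta(\log n)}$.*

## 3 An exponential neighborhood for $D_k$-matrices.

**3.1** We first show that an optimal tour of a strict $D_k$-matrix cannot contain two large bundles of edges that cross each other. The following tour-improvement step holds for every symmetric matrix.

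**Proposition 3.1.** *For every $s$ there is a $t$ with the following property. Let $E,F$ be disjoint sets of $t$ edges each in an optimal tour, such that $E\cup F$ is a matching. Then there are $s$-element sets $E'\subseteq E$ and $F'\subseteq F$ such that $E'\cup F'$ is a cheapest perfect matching on its endpoints.*

*Proof.* Orient the tour, and walk along it until half of $E$ or half of $F$ has been seen. After discarding about half of each set, we may assume that $E$ and $F$ lie on disjoint subpaths.

Suppose that no pair $(E',F')$ is as required. Then each such pair contains distinct edges $u_1v_1,\dots,u_rv_r$, with $2\le r\le2s$, such that
$$\sum_{i=1}^r c(v_i,u_{i+1})<\sum_{i=1}^r c(u_i,v_i),\tag{2}$$
where indices are taken modulo $r$. List $E'$ and $F'$ in tour order. Colour $(E',F')$ by recording $r$ and, for each $i$, the place of $u_iv_i$ in these lists and whether $u_i$ is its tail. The number of colours depends only on $s$.

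If $t$ is large, the product Ramsey theorem [9] gives subsets of $E$ and $F$, each of size $2s^2$, on which the colour is constant. Divide each subset into $s$ groups of $2s$ edges that are consecutive in its list. The colour singles out $r$ groups $G_1,\dots,G_r$ and specifies which end of each of their edges is called $u$. Inequality (2) holds for every choice of one edge from each $G_i$.

Choose edges $u_i^1v_i^1,\dots,u_i^rv_i^r$ from $G_i$. Number them along the tour, in the direction in which each is traversed from $u$ to $v$. They lie on a subpath from $u_i^1$ to $v_i^r$, and these $r$ subpaths are disjoint. For all $i,j$, delete $u_i^jv_i^j$ and insert $v_i^ju_{i+1}^j$. By (2), the total length decreases.

Starting at $u_i^1$, the new graph runs through
$$u_i^1,\ v_{i-1}^1\rightsquigarrow u_{i-1}^2,\ v_{i-2}^2\rightsquigarrow\ \cdots\ \rightsquigarrow u_{i-r+1}^r,\ v_{i-r}^r=v_i^r,$$
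where $\rightsquigarrow$ denotes an unchanged piece of the tour. These $r$ paths have the same ends as the old subpaths, and together they use each unchanged inner piece once. The result is a shorter tour, a contradiction. ∎

**Proposition 3.2.** *There is an $s=s(k)$ for which no nonnegative strict $D_k$-matrix $d$ has the following structure: its cities form four consecutive groups $I_1<I_2<I_3<I_4$ of size $s$, and $d$ vanishes on a perfect matching between $I_1$ and $I_3$ and on a perfect matching between $I_2$ and $I_4$.*

*Proof.* Suppose that $d$ exists, and call matched cities *partners*. Let $J_1$ be $I_1$ without its last $k$ cities, and let $J_4$ be $I_4$ without its first $k$ cities. Let $\mu$ be the largest distance between two cities of $J_1$ or two cities of $J_4$. By reversal, assume that $\mu=d(z,z')$ with $z<z'$ in $J_4$.

Put $\varepsilon=k^{-3}$ and divide $[0,\mu]$ into $k^3$ equal parts. If $s$ is large, Ramsey's theorem gives a set $A\subseteq J_1$ of $5k$ cities whose pairwise distances differ by at most $\varepsilon\mu$. Split $A$ into consecutive parts $A_1,A_2,A_3,A_4$ of sizes $k,2k,k,k$. Let $Y\subseteq I_3$ be the set of partners of $A_2$, and let $Y'$ consist of the last $k$ cities of $Y$. We apply (1) three times.

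First let $x\in A_4$ and $y\in Y$. Take $p_1,\dots,p_{k-1}\in A_1$, let $p_k$ be the partner of $y$, take $p_{k+1},\dots,p_{2k-2}\in A_3$, and put $p_{2k-1}=x$, $p_{2k}=y$. Each side of (1) has $k-1$ distances within $A$, and $d(p_k,p_{2k})=0$. Hence
$$d(x,y)\le k\varepsilon\mu .$$

Next let $y\in Y'$ and $z''\in I_4$. Take $p_1,\dots,p_{k-1}\in A_4$, let $p_k$ be the partner of $z''$, take $p_{k+1},\dots,p_{2k-1}\in Y$ with $p_{2k-1}=y$, and put $p_{2k}=z''$. Since $d\ge0$, the first bound gives
$$d(y,z'')\le k^2\varepsilon\mu .$$

Finally, take the $k$ cities of $Y'$, the first $k-2$ cities of $I_4$, and $z,z'$. The left side of (1) is at least $\mu$. The right side is at most $k^3\varepsilon\mu=\mu$. This contradicts strictness. ∎

**Proposition 3.3.** *There is a $t=t(k)$ such that no optimal tour of a strict $D_k$-matrix contains two sets $E,F$ of $t$ edges each in which every edge of $E$ crosses every edge of $F$.*

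*Proof.* Suppose that such sets exist for a very large $t$. We pass to subsets several times, each time keeping a number of edges that tends to infinity with $t$.

We may assume that $E\cup F$ is a matching. Splitting at a median and exchanging names if necessary, we may assume that all left ends of $E$ precede all left ends of $F$. The ends then form four consecutive groups: left ends of $E$, left ends of $F$, right ends of $E$, right ends of $F$. By the Erdős–Szekeres theorem, we may assume that within each of $E$ and $F$ the right end is a monotone function of the left end. By Proposition 3.1, we may finally assume that $E\cup F$ is a cheapest perfect matching on its endpoints and that $|E|=|F|=2s$, with $s$ from Proposition 3.2.

Group each of $E$ and $F$ into $s$ *couples* of consecutive edges. Selecting one edge from each couple gives a submatrix on $4s$ cities. The selected edges occupy the same positions in this submatrix for every selection. Let $\bar c$ be the average of these submatrices. It is a strict $D_k$-matrix, and each of its cities $x$ has a partner $x'$.

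Form a digraph on these $4s$ cities. For $y\notin\{x,x'\}$ it has an arc $x\to y$ of length $\bar c(x,y')-\bar c(y,y')$. We claim that every simple cycle $x_1\to\dots\to x_r\to x_1$ has nonnegative length.

Independently for each couple, choose a random bijection from its two cities $x,x'$ to its two original edges, and call the images $e(x),e(x')$. The edges $e(x_1),\dots,e(x_r)$ are distinct. Delete them from $E\cup F$. For each $i$, join the end of $e(x_i)$ at position $x_i$ to the end of $e(x_{i+1})$ at position $x'_{i+1}$. This gives another perfect matching, so the cost does not decrease. Consecutive cities of the cycle belong to different couples. Hence the expected change in cost is the length of the cycle, which proves the claim.

Consequently there is a function $\psi$ such that $\psi(y)-\psi(x)$ is at most the length of each arc $x\to y$. Put
$$\pi(x)=\tfrac12\bigl(\bar c(x,x')+\psi(x')-\psi(x)\bigr).$$
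Then $\pi(x)+\pi(x')=\bar c(x,x')$. For all other pairs, adding the inequalities for $x\to y'$ and $y\to x'$ gives $\pi(x)+\pi(y)\le\bar c(x,y)$. The matrix $\bar c(x,y)-\pi(x)-\pi(y)$ contradicts Proposition 3.2. ∎

**3.2** We can now describe the neighborhood.

**Definition 3.1.** *A tour is $(W,h)$-decomposable if sets of cities $S_\nu$ can be assigned to the nodes of the complete binary tree of depth $h$ so that:*

- *the root has all cities, and each leaf has at most one;*
- *the set at an inner node is the disjoint union of the sets at its children;*
- *each $S_\nu$ is a union of at most $W$ intervals, and at most $W$ tour edges have exactly one end in it.*

**Proposition 3.4.** *There are $W,h=O(\log n)$ such that every $n\times n$ $D_k$-matrix has a $(W,h)$-decomposable optimal tour.*

*Proof.* In (1), the $i$-th edge on the right covers the $i$-th edge on the left and has larger span. Adding $\varepsilon|u-v|$ to $c(u,v)$ therefore makes the matrix strict. For small $\varepsilon>0$, an optimal tour $\tau$ of the new matrix is also optimal for $c$.

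Let $H$ be the union of $\tau$ and the path $1,2,\dots,n$. It has maximum degree at most four. Draw $H$ with straight edges and with its cities in order on a circle. The *crossing graph* has the edges of $H$ as vertices, two being adjacent if they cross. Path edges cross nothing, so by Proposition 3.3 the crossing graph has no $K_{t,t}$ subgraph. We use three known results.

- An outerstring graph on $n$ vertices with no $K_{t,t}$ subgraph has treewidth $O(t\log t\,\log n)$ [2]. Crossing graphs of circular drawings are circle graphs, and hence outerstring graphs.
- If a graph has a circular drawing whose crossing graph has no $K_r$ minor, where $r\ge3$, then its treewidth is at most $12r-23$ [10, Theorem 3].
- A graph on $n$ vertices of treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ [3].

A graph of treewidth $w$ has no $K_{w+2}$ minor. So the three results give a rooted binary tree decomposition of $H$ of depth $O(\log n)$, with bags of size at most $b=O(\log n)$.

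Assign each city to the topmost bag that contains it. Consider the set of cities assigned to a node or its descendants. Split it into the cities assigned to the node itself and the rest. Split the first part by repeated halving, and the second part according to the two children, and continue recursively. This hierarchy has depth $O(\log n)$.

Every set in the hierarchy either has at most $b$ cities or has all its outside neighbours in one bag. Hence at most $W=4b$ edges of $H$ leave it. This bounds both the number of its intervals and the number of tour edges leaving it. Empty sets complete the binary tree. ∎

**Proposition 3.5.** *For $W,h=O(\log n)$, finding a shortest $(W,h)$-decomposable tour reduces in polynomial time to LW-CSP.*

*Proof.* A *labelled arc* is a triple $(u,v,i)$ with cities $u\ne v$ and $i\in\mathbb Z_n$. Give each tree node $\nu$ a list of $W$ intervals and a list of $W$ labelled arcs, with blank entries allowed. Each entry is a variable with a domain of size $n^{O(1)}$. The two lists describe a set $S_\nu$ of cities and a set $A_\nu$ of labelled arcs.

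We impose the first two requirements of Definition 3.1 and the following ones.

- The set $A_\nu$ is empty at the root and at leaves without a city.
- At an inner node, $A_\nu$ is the symmetric difference of the sets at the children.
- At the leaf of city $v$, the arc list has the form $(u,v,i),(v,w,i+1)$. Its second entry is charged $c(v,w)$. (After adding a constant, we may assume $c\ge0$.)

Every decomposable tour gives a solution. Conversely, a labelled arc can occur only at the leaves of its two ends, and the condition at the root makes it occur at both or neither. So the arcs form disjoint cycles through all the cities. Labels increase by one modulo $n$ along each cycle, so there is only one cycle. The set $A_\nu$ consists of its arcs with exactly one end in $S_\nu$. Hence this tour is decomposable.

It remains to use only constraints on pairs of variables. Each requirement involves at most $6W$ variables. It can be checked in $n^{O(1)}$ steps with $O(\log n)$ bits of memory, reading one variable per step. Introduce a new variable for each step. Its value is the configuration of the checker, including the index and the value of the variable being read.

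Constraints between successive steps enforce an accepting computation. Constraints between each step and each of the $6W$ variables enforce correct reading. Violations receive a prohibitive cost. Bags consisting of these $6W$ variables and two successive steps, arranged along the binary tree, give a tree decomposition of width at most $6W+1$. ∎

Propositions 3.4 and 3.5 prove one direction of Theorem 2.1.

## 4 $D_k$-matrices with prescribed optimal tours.

From now on $k\ge4$. Suppose that the cities are partitioned into at least two intervals, called *blocks*, and that each city $u$ has a *rank* $\rho(u)\in\{1,\dots,R\}$. An edge is *internal* if its ends lie in the same block, and *external* otherwise. A *screen* for an external edge is either any single block or the union of the two blocks that contain its ends.

**Definition 4.1.** *A ring system consists of blocks and ranks as above, together with:*

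- *in each block, a cycle through all its cities, called its ring, whose edges have span at most two;*
- *a set of external edges, called links.*

*Every link $(u,v)$ must have a screen $X$ such that all cities inside $(u,v)$ and outside $X$ have rank greater than $\max\{\rho(u),\rho(v)\}$.*

*A tour is legal if it contains all but one edge of every ring and all its other edges are links.*

**Proposition 4.1.** *Given a ring system that has a legal tour, one can compute in time polynomial in $n$ and $R$ a strict integer $D_k$-matrix whose optimal tours are exactly the legal tours.*

*Proof.* Put
$$\lambda=k+1,\qquad\Lambda=\lambda^n,\qquad\Omega=\Lambda^{R+2},\qquad\pi(u)=\Lambda^{\rho(u)}.$$
For an external edge $e$, define
$$\delta(e)=\max_{X}\ \min\{\rho(p):p\text{ inside }e,\ p\notin X\},\qquad g(e)=\Lambda^{\delta(e)}\lambda^{-|e|}.$$
Here $X$ ranges over the screens for $e$, and an empty minimum is $R+1$. Define the *gain* of an edge $e=(u,v)$ by
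$$a(e)=\begin{cases}
\Omega+\pi(u)+\pi(v)&\text{for a ring edge},\\
\Omega\lambda^{-|e|}&\text{for any other internal edge},\\
\pi(u)+\pi(v)&\text{for a link},\\
\min\{g(e),\ \pi(u)+\pi(v)-1\}&\text{for any other external edge}.
\end{cases}$$
All gains are positive integers with polynomially many bits. The matrix is
$$c(u,v)=\Omega+\pi(u)+\pi(v)-a(u,v).$$

*Optimal tours.* Ring edges cost zero, and other internal edges have positive cost. Links cost $\Omega$, and other external edges cost more. If there are $B$ blocks, every tour has at least $B$ external edges and so costs at least $B\Omega$. Equality holds precisely when it has $B$ links and $n-B$ ring edges. No tour contains a whole ring, so this means that the tour is legal.

*The inequalities.* A link has $\delta(e)>\max\{\rho(u),\rho(v)\}$. Since $|e|<n$, this gives $g(e)\ge\lambda\max\{\pi(u),\pi(v)\}\ge a(e)$. Thus every external edge satisfies
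$$\min\{g(e),\ \pi(u)+\pi(v)-1\}\ \le\ a(e)\ \le\ g(e).\tag{3}$$

Fix $p_1<\dots<p_{2k}$, and call the edges $(p_{2j-1},p_{2j})$ *short*. We claim that for each $e=(p_i,p_{i+k})$ some short edge $f$ satisfies
$$a(f)\ge\lambda\,a(e).\tag{4}$$
Since $k\ge4$, the edge $e$ covers two short edges among $p_i,\dots,p_{i+4}$. One of them lies among $p_{i+1},p_{i+2},p_{i+3}$ and so has both ends inside $e$. Also $|e|\ge4$, so $e$ is not a ring edge.

If $e$ is internal, every short edge that it covers is internal and has smaller span, which gives (4). If $e$ is external and covers an internal short edge $f$, then $a(f)\ge\lambda\Lambda^{R+1}\ge\lambda g(e)$, which again gives (4).

It remains to treat the case where $e$ and all the short edges it covers are external. Let $X$ be a screen that attains $\delta(e)$. We find a covered short edge $f$ that has an end $p$ inside $e$ and outside $X$, and that satisfies $\delta(f)\ge\delta(e)$.

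- If $X$ is a single block, take a short edge $f$ with both ends inside $e$. It is external, so one of its ends is outside $X$. The block $X$ is also a screen for $f$, so $\delta(f)\ge\delta(e)$.
- If $X$ is the union of the two end blocks of $e$, let $f$ be the left one of two covered short edges, and let $p$ be its right end. Both short edges are external, so $p$ lies in neither end block of $e$. A city inside $f$ that lies in an end block of $e$ also lies in an end block of $f$. Using the end blocks of $f$ as a screen gives $\delta(f)\ge\delta(e)$.

In both cases $\pi(p)\ge\Lambda^{\delta(e)}\ge\lambda g(e)$. Since $|f|<|e|$, we also have $g(f)\ge\lambda g(e)$. Now (3) yields (4).

By (4), the total gain of the $k$ edges $(p_i,p_{i+k})$ is at most $k/\lambda<1$ times the largest gain of a short edge. It is therefore smaller than the total gain of the short edges. The terms $\Omega$ and $\pi$ in the definition of $c$ cancel in (1), so (1) holds strictly. ∎

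## 5 Constraint problems as special cases of the $D_k$-TSP.

Consider a constraint problem of size $m$ with a rooted tree decomposition of any width $w$, all of whose bags are nonempty. Let $q$ be the even number in $\{w+1,w+2\}$. Going down from the root, colour the variables with $1,\dots,q$ so that the variables in each bag have distinct colours. Assign each edge of $G$ to a node whose bag contains both its ends.

The tour will run across the line of cities $q$ times. Its $j$-th pass carries the values of the variables of colour $j$. Successive passes communicate through blocks that exactly one of them must visit.

**5.1** We first lay out the decomposition on a tape. A *segment* is a sequence of $N$ labelled positions, and it is said to *display* one variable. For a variable $v$ and a sequence $\Sigma$ of segments, let $\langle v:\Sigma\rangle$ consist of a segment with labels $1,\dots,N$, then $\Sigma$, and then a segment with labels $N,\dots,1$. Both new segments display $v$. Their equally labelled positions are joined by *chords*.

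For a node $\nu$ with bag $\{v_1,\dots,v_r\}$, let $\Sigma(\nu)$ be the concatenation of:

- $\langle v_1:\emptyset\rangle$;
- $\langle u:\emptyset\rangle$ for each edge $uv$ assigned to $\nu$, the first of these two segments being the *test segment* of $uv$;
- $\langle v_1:\langle v_2:\cdots\langle v_r:\Sigma(\nu')\rangle\cdots\rangle\rangle$ for each child $\nu'$.

The positions of $\Sigma(\nu)$ outside the sequences $\Sigma(\nu')$ *belong to* $\nu$, and their bag is the bag of $\nu$. The tape is the sequence of the root. Number its positions $1,\dots,\ell$, where $\ell=m^{O(1)}$. The chords form a noncrossing perfect matching of the positions.

A *run* consists of bits $b_t$ and values $x_{j,t}\in[N]$, for $1\le t\le\ell$ and $1\le j\le q$, such that:

**(R1)** $b_t=b_{t'}$ for every chord $(t,t')$.

**(R2)** If the segment of $t$ displays a variable of colour $j$, then $b_t=1$ exactly when $x_{j,t}$ is the label of $t$.

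**(R3)** $x_{j,t}=x_{j,t+1}$ if the bags of $t$ and $t+1$ share a variable of colour $j$.

**Proposition 5.1.** *Every run determines an assignment $\varphi$ such that $x_{j,t}=\varphi(v)$ whenever the bag of $t$ contains a variable $v$ of colour $j$. Every assignment arises in this way.*

*Proof.* By (R3), the values of the variables in the bag of $\nu$ are constant along each stretch of consecutive positions that belong to $\nu$. By (R2), the bits of a segment determine the value that it displays. So by (R1), the stretches immediately before and after $\Sigma(\nu')$ agree on the whole bag of $\nu$. Each node therefore has one assignment to its bag.

The first position of $\Sigma(\nu')$ belongs to $\nu'$ and follows a position that belongs to $\nu$. By (R3), parent and child agree on their common variables. The bags containing a given variable form a subtree, so $\varphi$ is well defined.

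Conversely, given $\varphi$, set $x_{j,t}$ as in the statement, set all remaining values to $1$, and define the bits by (R2). This is a run. ∎

**5.2** We now build a ring system. A *state* is a pair $(x,\beta)\in[N]\times\{0,1\}$. Every block has $6N$ cities: an *entry*, an *exit* and a *spacer* for each state. The ring visits these three cities in this order, state after state. Within the block it follows the places $1,3,5,\dots,6,4,2$, so its edges have span at most two.

Start with the sequence of blocks $\mathcal L_0=(T_{0,1},\dots,T_{0,\ell})$. In round $j=1,\dots,q$, obtain $\mathcal L_j$ by replacing each block $K$ of $\mathcal L_{j-1}$ with a *cell*:
$$K\ \longmapsto\ \begin{cases}(P,\,K,\,Q,\,Y,\,T_{j,t},\,Z)&\text{if }K=T_{j-1,t},\\ (P,\,K,\,Q)&\text{otherwise.}\end{cases}$$
All blocks of the cell other than $K$ are new. In round $q$, the blocks $T_{q,t}$ are omitted. A cell of the first kind is called *cell $(j,t)$*, and a cell of the second kind is *ordinary*.

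In every cell, lay out $Q$ as the mirror image of $P$, with entries and exits exchanged. Thus the exit of a state in $P$ and the entry of that state in $Q$ occupy mirrored places. The final order of the blocks is one extra block $O$ followed by $\mathcal L_q$. There are $n\le6N(6^q\ell+1)$ cities.

For a given state, $K\to K'$ denotes a link from its exit in $K$ to its entry in $K'$. The links are as follows.

**(L1)** An ordinary cell has the link $P\to Q$ for every state.

**(L2)** Cell $(j,t)$ has a chain of links for each state $(x,\beta)$ for which the choice $x_{j,t}=x$, $b_t=\beta$ is permitted by (R2) for this $j$ and $t$. The chain is
$$P\to T_{j-1,t}\to Q\to Y\to Z\quad\text{if }\beta=1,$$
$$P\to Q\to Y\to T_{j,t}\to Z\quad\text{if }\beta=0.$$
The second chain has two exceptions. If $j=q$, it goes directly from $Y$ to $Z$. If $j=1$ and $t$ is the left end of a chord $(t,t')$, its link $Q\to Y$ is replaced by
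$$Q\to T_{0,t}\to T_{0,t'}\to Y.$$

**(L3)** For two consecutive cells of round $j$, link the exit of $(x,\beta)$ in the last block of the first cell to the entry of $(x',\beta')$ in the first block of the second. The bits are arbitrary. We require $x'=x$, except when the first cell is cell $(j,t)$ and (R3) imposes no equation for $j$ and $t$.

**(L4)** For odd $j$, link all exits of the last block of $\mathcal L_j$ to all exits of the last block of $\mathcal L_{j+1}$. For even $j$ with $2\le j<q$, link all entries of the first block of $\mathcal L_j$ to all entries of the first block of $\mathcal L_{j+1}$. Link the exits of $O$ to the entries of the first block of $\mathcal L_1$, and the entries of $O$ to the entries of the first block of $\mathcal L_q$.

**Proposition 5.2.** *Ranks of size at most $6N(\ell+2q+2)$ can be assigned so that this construction is a ring system.*

*Proof.* We first give each block a *height*. The block $O$ has height $0$. Suppose that position $t$ lies on a chord that is nested within $r$ other chords. Then $T_{0,t}$ has height $2r+1$, and the block $Y$ of cell $(1,t)$ has height $2r+2\le\ell$. For $j\ge1$, the blocks $T_{j,t}$ have height $\ell+2j+1$, and all remaining blocks created in round $j$ have height $\ell+2j$.

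The $i$-th city of a block of height $h$ gets rank $6Nh+i$. Here we count from the right in the blocks $Q$ and from the left in all other blocks. Note that a block created after round $j\ge1$ is higher than $O$ and than every block of $\mathcal L_j$.

For a link $P\to Q$, take the block $K$ of its cell as the screen. By the mirrored layout, the two ends of the link have equal rank, and the cities of $P\cup Q$ inside the link have greater rank. All other cities inside the link and outside $K$ belong to blocks created later.

For every other link, take its two end blocks as the screen. We must show that every block between them is higher than both. Let $j$ be the round of the link; for (L4), take the larger of the rounds involved. It suffices to examine the sequence $(O,\mathcal L_j)$. There the two end blocks are neighbours, except in the following cases.

- A link $Y\to Z$ passes over $T_{j,t}$, if that block is present. It is higher than both.
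- For a chord $(t,t')$ nested within $r$ others, consider the links $T_{0,t}\to T_{0,t'}\to Y$. The first passes over the block $Y$ of cell $(1,t)$, whose height $2r+2$ exceeds $2r+1$. Every other block that either link passes over has height greater than $\ell$, or has its height determined by a position strictly between $t$ and $t'$. The chords do not cross, so in the latter case the height is at least $2r+3$. ∎

**Proposition 5.3.** *Every legal tour determines a run, in which $(x_{j,t},b_t)$ is the state through whose exit the tour leaves the block $P$ of cell $(j,t)$. Every run arises from a legal tour.*

*Proof.* In a legal tour, both ends of the missing edge of a ring are incident with links. Spacers have no links. Hence the missing edge joins the entry and the exit of one state, which we call the state of the block. The tour uses one link at each of these two cities and no other link at this block.

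In a chain of (L1) or (L2), each exit that the chain uses is incident with only one link. So the state of $P$ determines a chain, the tour follows it, and every block on it has that state. Let $(x_{j,t},\beta_{j,t})$ be this state for cell $(j,t)$.

The block $T_{j-1,t}$ has bit $1$ exactly when $\beta_{j,t}=1$. Indeed, the chain for bit $1$ visits it, and its entries with bit $1$ are linked only to the corresponding exits of $P$. Likewise, for $1\le j<q$, the block $T_{j,t}$ has bit $0$ exactly when $\beta_{j,t}=0$, since its entries with bit $0$ are linked only to the corresponding exits of $Y$. Therefore $\beta_{1,t}=\dots=\beta_{q,t}$. Call this bit $b_t$. It is also the bit of $T_{0,t}$.

Let $(t,t')$ be a chord with $t<t'$. If $b_t=0$, the chain of cell $(1,t)$ visits $T_{0,t'}$ with bit $0$, so $b_{t'}=0$. Conversely, the entries of $T_{0,t'}$ with bit $0$ are linked only to exits of $T_{0,t}$ with bit $0$. This proves (R1). Condition (R2) holds because the states that violate it have no chain. Condition (R3) follows from (L1) and (L3).

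Now let a run be given. In cell $(j,t)$ use the state $(x_{j,t},b_t)$. In an ordinary cell of round $j$ use the state $(x_{j,t},0)$, where $(j,t)$ is the next cell of the first kind, or $t=\ell$ if there is none. Traverse each block from entry to exit the long way around its ring. The chains and the links (L3) then form one path for each round.

These $q$ paths visit every block other than $O$ exactly once. For the blocks $P,Q,Y,Z$ this is immediate. The block $T_{j,t}$ lies on path $j+1$ if $b_t=1$. If $b_t=0$, it lies on path $j$ when $j\ge1$, and by (R1) on the detour for its chord when $j=0$. Since $q$ is even, the links (L4) join the paths and $O$ into one legal tour. ∎

By Propositions 5.1 and 5.3, every legal tour represents an assignment $\varphi$, and every assignment is represented.

Let $uv$ be an edge of $G$, let $j$ be the colour of $v$, and let $x,y\in[N]$. Let $t$ be the position with label $x$ in the test segment of $uv$. Denote by $e_{uv}(x,y)$ the link $P\to T_{j-1,t}$ of cell $(j,t)$ for the state $(y,1)$. This link exists because the segment displays $u$, whose colour is not $j$. By (R2),
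$$e_{uv}(x,y)\text{ lies in a legal tour}\iff\varphi(u)=x\text{ and }\varphi(v)=y.\tag{5}$$

**Corollary 5.1.** *For fixed $k\ge4$, a constraint problem of size $m$, given with a tree decomposition of width $w$, reduces to the $D_k$-TSP in time $2^{O(w)}m^{O(1)}$.*

*Proof.* Let $c_0$ be the matrix from Proposition 4.1 for this ring system. Let $M$ be one more than the sum of all entries of the tables $f_{uv}$. Multiply $c_0$ by $M$, and add $f_{uv}(x,y)$ to the length of each link $e_{uv}(x,y)$.

For $Mc_0$, every inequality (1) has slack at least $M$, and every illegal tour is longer than the legal ones by at least $M$. The additions total less than $M$. So the new matrix is a $D_k$-matrix, and its optimal tours are legal. By (5), the length of a legal tour is a constant plus the cost of its assignment. ∎

Taking $w\le\log_2m$ completes the proof of Theorem 2.1.

## 6 Algorithms and linear programs.

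*Proof of Corollary 2.1.* The instance in Proposition 3.5 has $n^{O(1)}$ variables, domain size $n^{O(1)}$ and width $O(\log n)$. Dynamic programming gives (a).

Suppose that the $D_k$-TSP is polynomially solvable. By Corollary 5.1, constraint problems with a given decomposition of width $w$ can then be solved in time $2^{O(w)}m^{O(1)}$. Finding a clique of size $r$ is a constraint problem with $r$ variables, and hence with width at most $r-1$. This problem is W[1]-complete, so FPT = W[1].

For a CNF formula, divide the $v$ Boolean variables into $\lceil\sqrt v\rceil$ groups of size at most $\lceil\sqrt v\rceil$. Use one variable for the truth assignment to each group. For each clause, use one variable that names a literal of the clause, and charge $1$ if the group of that literal falsifies it. Repeating values makes the domains equal in size. A path of bags, each containing all group variables and one clause variable, has width $\lceil\sqrt v\rceil$. The instance has size $2^{O(\sqrt v)}m^{O(1)}$, and its optimum is zero exactly when the formula is satisfiable. This proves (b). ∎

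*Proof of Theorem 2.2.* The requirements in Proposition 3.5 depend only on $n$ and $k$. Introduce a nonnegative variable for each bag and each assignment to that bag that violates no requirement. Require the variables of each bag to sum to one, and adjacent bags to have equal marginals on their intersection. This system projects onto the convex hull of the indicator vectors of the feasible assignments [14], and hence onto the convex hull of the decomposable tours. It has size $n^{O(\log n)}$, and it is exact by Proposition 3.4.

For the lower bound we exhibit a correlation polytope as the image of a face, as Fiorini et al. [8] did for the unrestricted TSP. Apply the construction of Section 5 to the complete graph on $r\ge2$ variables, with a single bag and the domain $\{0,1\}^r$. It has at most $2^{\gamma r}$ cities, for an absolute constant $\gamma$. Given a large $n$, take $r=\lfloor\gamma^{-1}\log_2n\rfloor$, and add spacers of rank $1$ to the ring of $O$ until there are exactly $n$ cities. This affects none of the arguments above. Let $c_0$ be the matrix from Proposition 4.1.

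Let $\mathcal Q$ be the image of an exact linear program, and let $\mathcal F$ be its face that minimizes $c_0$. Since $c_0$ is strict, $c_0+\varepsilon f$ is a $D_k$-matrix for every symmetric $f$ and all small $\varepsilon>0$. Its minimum over $\mathcal Q$ therefore equals its minimum over all tours. For small $\varepsilon$, both minima are affine in $\varepsilon$. Comparing their slopes gives
$$\min_{x\in\mathcal F}f\cdot x=\min\{f(\tau):\tau\text{ is a legal tour}\}.$$
As $f$ is arbitrary, $\mathcal F$ is the convex hull of the legal tours.

Regard an assignment as a vector $z\in\{0,1\}^{r^2}$. By (5), every product $z_iz_j$ is a linear function of the incidence vector of a legal tour. Hence $\mathcal F$ maps linearly onto the correlation polytope
$$\operatorname{conv}\{zz^{\mathsf T}:z\in\{0,1\}^{r^2}\}.$$
Kaibel and Weltge [11] proved that every polyhedron that maps linearly onto this polytope needs at least $(3/2)^{r^2}$ inequalities. Passing to a face adds only equations. So the exact linear program has size at least $(3/2)^{r^2}=n^{\Omega(\log n)}$. ∎

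## 7 Conclusions.

Adding two Demidenko inequalities together turns a polynomially solvable case of the TSP into one that is equivalent to constraint optimization of logarithmic treewidth. Unless FPT = W[1] or NP has quasi-polynomial algorithms, any classification of conditions on eight or more points needs a third class of complexity. Theorem 2.2 also limits the method of exponential neighborhoods without any assumption. For $k\ge4$, a neighborhood whose convex hull has a polynomial-size linear formulation cannot contain an optimal tour for every $D_k$-matrix.

Two questions remain open. The first is whether a polynomial versus NP-hard classification holds for the six-point conditions proposed in [6]. Our algorithm covers the $D_3$-TSP, but Proposition 4.1 does not, because the edge $(p_1,p_4)$ has no short edge with both ends inside it. The second concerns the size of the distances. Our reduction uses exponentially large integers, and we do not know the complexity of the $D_4$-TSP when the distances are polynomially bounded.

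## References

[1] E. Allender, S. Chen, T. Lou, P.A. Papakonstantinou, and B. Tang, *Width-parametrized SAT: time–space tradeoffs*, Theory of Computing, 10 (2014), pp. 297–339.

[2] S. An, E. Oh, and J. Xue, *Sparse outerstring graphs have logarithmic treewidth*, arXiv:2406.17424 (2024).

[3] H.L. Bodlaender, *NC-algorithms for graphs with small treewidth*, Proc. WG '88, Lecture Notes in Computer Science, 344 (1989), pp. 1–10.

[4] R.E. Burkard, V.G. Deineko, R. van Dal, J.A.A. van der Veen, and G.J. Woeginger, *Well-solvable special cases of the traveling salesman problem: a survey*, SIAM Review, 40 (1998), pp. 496–546.

[5] V.G. Deineko, B. Klinz, A. Tiskin, and G.J. Woeginger, *Four-point conditions for the TSP: the complete complexity classification*, Discrete Optimization, 14 (2014), pp. 147–159.

[6] V. Deineko, B. Klinz, and G.J. Woeginger, *Four point conditions and exponential neighborhoods for symmetric TSP*, Proc. 17th ACM-SIAM Symposium on Discrete Algorithms (2006).

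[7] V.M. Demidenko, *A special case of traveling salesman problems*, Izv. Akad. Nauk BSSR, Ser. Fiz.-Mat. Nauk, 5 (1976), pp. 28–32 (in Russian).

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, Journal of the ACM, 62 (2015), Article 17.

[9] R.L. Graham, B.L. Rothschild, and J.H. Spencer, *Ramsey Theory*, second edition, Wiley, 1990.

[10] R. Hickingbotham, F. Illingworth, B. Mohar, and D.R. Wood, *Treewidth, circle graphs and circular drawings*, arXiv:2212.11436 (2022).

[11] V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete & Computational Geometry, 53 (2015), pp. 397–401.

[12] S. Kisfaludi-Bak, *Hyperbolic intersection graphs and (quasi)-polynomial time*, Proc. 31st ACM-SIAM Symposium on Discrete Algorithms (2020).

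[13] S. Kisfaludi-Bak, *A quasi-polynomial algorithm for well-spaced hyperbolic TSP*, arXiv:2002.05414 (2020).

[14] P. Kolman and M. Koutecký, *Extended formulation for CSP that is compact for instances of bounded treewidth*, Electronic Journal of Combinatorics, 22(4) (2015), P4.30.

[15] C.E. Noon and J.C. Bean, *An efficient transformation of the generalized traveling salesman problem*, INFOR, 31 (1993), pp. 39–44.

[16] C.H. Papadimitriou and M. Yannakakis, *On limited nondeterminism and the complexity of the V-C dimension*, Journal of Computer and System Sciences, 53 (1996), pp. 161–170.

[17] *A refutation of #ETH via ring CSPs, and its algorithmic consequences*, preprint, arXiv:2612.34699 (2026).
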